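# Positive Logic Programs with Unary Outputs Have Specifications Only If Their Recursion Can Be Eliminated

Claude

*Autonomous unpublished manuscript*

**Abstract.** The verifier ANTHEM compares a logic program with a specification, that is, a first-order description, with order and arithmetic, of the relation between input and output. We ask which programs have a specification at all. For positive (constant-free Datalog) programs with unary output predicates, they are exactly the programs equivalent to a nonrecursive positive program. Private predicates may have any arity, and the specification needs to be correct only for finite inputs built from symbolic constants. On those inputs, the same answer holds for every program with unary outputs whose output is unique and preserved under homomorphisms. The restriction on arity is necessary: we give a positive program with a binary output whose recursion cannot be eliminated, although its completion is correct for all finite inputs. The proofs rest on a lemma that extends the theorems of Ajtai–Gurevich and Rossman, for unary queries, from explicit to implicit definitions.

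## 1 Introduction

This paper belongs to the study of first-order descriptions of logic programs that began with program completion (Clark 1978). Fandinno et al. (2020) defined what it means for a program with input and output to implement a specification. They also showed how ANTHEM can verify this for programs that are tight and have no private recursion. Later work weakened the tightness condition (Fandinno et al. 2024). We are interested in a question that comes before verification: which recursive programs have a specification?

A specification does not have to define the output in terms of the input. It only has to recognize the right output, and that can be easier. Take the program

$$
\begin{aligned}
&t(X,Y)\leftarrow e(X,Y),\\
&t(X,Y)\leftarrow e(X,W)\land t(X,Z)\land e(Z,Y),\\
&t(X,Y)\leftarrow e(X,W)\land t(Z,Z)\land e(Z,Y),
\end{aligned}\tag{1}
$$

with the input symbol $e/2$ and the output symbol $t/2$. On acyclic graphs it computes the transitive closure, and no first-order formula defines $t$ from $e$. Nevertheless, its completion is a correct specification for all finite graphs, including those with cycles.

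We show that this cannot happen when the output symbols are unary. If a positive program with unary outputs has a specification, even one that is correct only for finite inputs built from symbolic constants, then its recursion can be eliminated. On these inputs the conclusion also holds for programs with negation, choice rules and arithmetic, provided that their unary outputs are uniquely determined and preserved under homomorphisms.

The closest earlier results concern explicit definitions. Ajtai and Gurevich (1994) proved that a Datalog query definable by a first-order formula on finite structures is definable without recursion. Rossman (2008) extended this to all queries preserved under homomorphisms. A specification, however, is an implicit definition, and Beth's theorem, which makes implicit definitions explicit, fails on finite structures (Gurevich 1984; Kolaitis 1990). In answer set programming, Zhou and Zhang (2017) proved that first-order definability coincides with boundedness for normal programs over arbitrary structures. Over finite structures, there are sufficient conditions for definability (Chen et al. 2011) and game methods for refuting it (Chen et al. 2010). Our Main Lemma shows that Beth's theorem does hold on finite structures for unary queries preserved under homomorphisms.

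## 2 Review: Programs and Specifications

We follow Fandinno et al. (2020). Throughout the paper, programs have no placeholders and input symbols have positive arity.

The *precomputed terms* are totally ordered. First comes $\mathit{inf}$, then the numerals in their usual order, then infinitely many symbolic constants, and then $\mathit{sup}$. Our results hold for every choice of the order among symbolic constants.

An *io-program* $\Omega$ consists of a finite set of rules and two disjoint finite sets of predicate symbols, its *input* and *output* symbols. Input symbols do not occur in heads. Input and output symbols are *public*, and the other predicate symbols are *private*. An *input* is a set $\mathbf i$ of precomputed atoms formed with input symbols. An *io-model* for $\mathbf i$ is the public part of a stable model of the rules together with the facts $\mathbf i$. Two io-programs with the same input and output symbols are *equivalent* on a class of inputs if they have the same io-models for each input in the class.

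Specifications are written in a first-order language with variables for precomputed terms and variables for numerals. It contains the public symbols, all precomputed terms, the comparison symbols, and $+$, $-$, $\times$ on numerals. A set $\mathcal I$ of precomputed public atoms determines the *standard interpretation* $\mathcal I^\uparrow$, in which exactly the public atoms from $\mathcal I$ are true and all other symbols have their usual meaning. By $\mathcal I^{in}$ we denote the input part of $\mathcal I$.

We say that a sentence $S$ *specifies* $\Omega$ on a class of inputs if, whenever $\mathcal I^{in}$ belongs to that class,

$$\mathcal I\text{ is an io-model of }\Omega\text{ for }\mathcal I^{in}\quad\text{iff}\quad \mathcal I^\uparrow\models S .$$

Thus $\Omega$ implements a specification in the sense of Fandinno et al. iff the conjunction of its specs specifies $\Omega$ on the inputs that satisfy its assumptions.

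An io-program is *tight* if its predicate dependency graph has no cycle of positive edges. It *uses private recursion* if that graph has a cycle of private symbols, or if a private symbol occurs in the head of a choice rule. The *completion* of an io-program is a sentence in which the private symbols are replaced by existentially quantified predicate variables. For a tight io-program, $\mathcal I$ is an io-model iff $\mathcal I^\uparrow$ satisfies the completion (Fandinno et al. 2020, Theorem 2; we mean the corrected version of their translation $\tau^*$).

## 3 Review: Finite Structures

Fix a finite signature of predicate symbols of positive arity. A *structure* is a finite set of elements with a set of *facts* $p(a_1,\dots,a_n)$ about them. An element that occurs in no fact is *isolated*. Distances and connected components refer to the graph that joins elements occurring in a common fact. A *homomorphism* is a map that sends facts to facts. We write $(B,b)\to(A,a)$ if some homomorphism from $B$ to $A$ sends $b$ to $a$.

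A *tree decomposition* of $A$ assigns a set of elements, called a *bag*, to each node of a tree. The arguments of each fact must lie in one bag, and the nodes whose bags contain a given element must form a nonempty subtree. If bags of size at most $k+1$ suffice, then $A$ has *treewidth* at most $k$. This bound is preserved by disjoint unions and by gluing two structures at one element.

An *ordered* structure has an additional linear order. We write $A\equiv_r B$ if $A$ and $B$ satisfy the same sentences of quantifier rank at most $r$. Equivalently, Duplicator wins the $r$-round Ehrenfeucht–Fraïssé game on them. We use the following standard facts; for the first two, see Libkin (2004).

- **(F1)** For a finite signature of predicate symbols and constants, $\equiv_r$ has finitely many classes.
- **(F2)** All finite linear orders with at least $2^r$ elements are $\equiv_r$-equivalent. All sufficiently long finite linear orders remain so when the successor relation and the two endpoints are added.
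- **(F3)** Every sufficiently long sequence of elements of a finite semigroup has three adjacent nonempty blocks with the same idempotent product. The required length depends only on the size of the semigroup. This follows from Ramsey's theorem.
- **(F4)** For all $w$ and $N$, every sufficiently long sequence of sets of size at most $w$ has a subsequence $H\cup Y_1,\dots,H\cup Y_N$ in which $H,Y_1,\dots,Y_N$ are pairwise disjoint and the $Y_i$ have the same size, possibly $0$ (Erdős and Rado 1960).

## 4 Main Lemma

Theorems 1 and 2 below are derived from a lemma that does not mention programs.

Fix $m\ge1$. A *labeling* of a structure is an $m$-tuple of sets of its elements, viewed as $m$ additional unary predicates. A *query* $Q$ assigns to every structure $A$ a labeling $Q_1(A),\dots,Q_m(A)$, in a way that commutes with isomorphisms. A labeled structure is *correct* if it carries the labeling assigned by $Q$.

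The query is *checkable* if, for some $r\geq1$, any two $\equiv_r$-equivalent ordered labeled structures are both correct or both incorrect. By (F1), this means that some first-order sentence, which may mention the order, holds exactly for the correct labeling, whichever order is chosen.

The component $Q_j$ is *preserved under homomorphisms* if $b\in Q_j(B)$ and $(B,b)\to(A,a)$ imply $a\in Q_j(A)$. A *basis* for $Q_j$ on a class $\mathcal C$ of structures is a finite set of pairs $(B,b)$ such that

- $B\in\mathcal C$ and $b\in Q_j(B)$ for each of the pairs, and
- whenever $A\in\mathcal C$ and $a\in Q_j(A)$, one of the pairs satisfies $(B,b)\to(A,a)$.

**Main Lemma.** *Let $Q$ be a checkable query.*

*(i) If $Q_j$ is preserved under homomorphisms, then, for every $k$, it has a basis on the structures of treewidth at most $k$.*

*(ii) If all of $Q_1,\dots,Q_m$ are preserved under homomorphisms, then each of them has a basis on the class of all structures.*

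The conclusion of (ii) says that each $Q_j$ is defined by an existential positive formula without order. Every first-order definable query is checkable, so (ii) contains Rossman's theorem for formulas with at most one free variable.

All proofs are in Appendix A.

## 5 Programs with Unary Outputs

### 5.1 Classes of Programs

An io-program *has unary outputs* if all its output symbols have arity 1. It is *positive* if each of its rules has an atom as its head and a conjunction of atoms as its body, all arguments are variables, and every variable of the head occurs in the body. It is *flat* if, in addition, it has no private symbols and its bodies contain only input symbols. Unfolding turns any nonrecursive positive io-program into an equivalent flat one.

A *finite symbolic input* is a finite input in which all arguments are symbolic constants. An io-program $\Omega$ is *functional* if it has exactly one io-model for each finite symbolic input $\mathbf i$, and the arguments of the output atoms of this io-model occur in $\mathbf i$. We denote the set of these output atoms by $\Omega[\mathbf i]$. A functional io-program is

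- *generic* if $h(\Omega[\mathbf i])=\Omega[h(\mathbf i)]$ for every permutation $h$ of the symbolic constants;
- *preserved under homomorphisms* if $h(\mathbf i)\subseteq\mathbf j$ implies $h(\Omega[\mathbf i])\subseteq\Omega[\mathbf j]$ for every map $h$ from symbolic constants to symbolic constants.

Here $\mathbf i$ and $\mathbf j$ range over finite symbolic inputs. Positive io-programs are preserved under homomorphisms, and preservation under homomorphisms implies genericity. These two conditions concern only the behavior of a program and do not restrict the form of its rules.

### 5.2 Existence of Specifications

**Theorem 1.** *Let $\Omega$ be a functional io-program with unary outputs that is preserved under homomorphisms. The following conditions are equivalent.*

*(a) Some sentence specifies $\Omega$ on finite symbolic inputs.*

*(b) On finite symbolic inputs, $\Omega$ is equivalent to a tight io-program that does not use private recursion.*

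*(c) On finite symbolic inputs, $\Omega$ is equivalent to a flat io-program.*

The programs in (b) are those to which the procedure of Fandinno et al. applies. They can guess their output by choice rules and test the guess using negation, order and arithmetic. By Theorem 1, these devices do not allow them to compute any new unary output that is preserved under homomorphisms.

When a program has no specification, one may try to help by making it produce more output. Say that a functional io-program $\Omega'$ *extends* $\Omega$ if it has the same input symbols, its output symbols include those of $\Omega$, and the two programs agree on the output symbols of $\Omega$ for all finite symbolic inputs.

**Theorem 2.** *Let $\Omega$ be a positive io-program, and let $\Omega'$ be a generic io-program with unary outputs that extends $\Omega$. If some sentence specifies $\Omega'$ on finite symbolic inputs, then $\Omega$ is equivalent on all inputs to a flat io-program.*

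*In particular, a positive io-program with unary outputs implements a specification without assumptions iff it is equivalent on all inputs to a flat io-program.*

The additional outputs need not be monotone. They may be defined, for instance, with stratified negation.

For positive io-programs with unary outputs and no private symbols, equivalence to a flat io-program is boundedness of monadic Datalog, which is decidable (Cosmadakis et al. 1988). So it is decidable whether such a program has a specification without assumptions.

## 6 Binary Outputs and Numerical Inputs

Let $\Omega_1$ be the io-program with rules (1). Its completion is equivalent to

$$
\forall XY\,\Big(t(X,Y)\leftrightarrow \exists W\,e(X,W)\land\exists Z\,\big(e(Z,Y)\land(Z=X\lor t(X,Z)\lor t(Z,Z))\big)\Big).\tag{2}
$$

**Theorem 3.** *Sentence (2) specifies the positive io-program $\Omega_1$ on all finite inputs. On finite symbolic inputs, $\Omega_1$ is not equivalent to a flat io-program, and no formula without output symbols defines its output.*

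Thus Theorem 1 and the first assertion of Theorem 2 fail for binary outputs. The correctness of (2) is not a case of local tightness (Fandinno et al. 2024): for the input $\{e(a,a)\}$, the atom $t(a,a)$ depends positively on itself.

Symbolic constants are essential as well, because arithmetic can encode finite sets of numerals.

**Proposition 1.** *Every positive io-program is specified by some sentence on the finite inputs in which all arguments are numerals.*

## 7 Conclusions

This paper makes three contributions. First, it determines which positive io-programs with unary outputs have specifications, and it gives the same answer, on finite symbolic inputs, for all functional io-programs with unary outputs that are preserved under homomorphisms. Second, it proves a Beth theorem on finite structures for unary queries preserved under homomorphisms, even when the implicit definition uses an order. Third, it shows that this theorem fails already for a binary Datalog query.

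We have not characterized the specifiable positive programs with outputs of higher arity. Theorem 3 shows that, for finite inputs, such a characterization must include some programs whose recursion cannot be eliminated.

## Appendix A Proofs

### A.1 Main Lemma, Part (i)

Fix a checkable query $Q$, a number $r$ as in the definition of checkability, and a component $Q_j$ that is preserved under homomorphisms.

We first show that, in the absence of a basis, membership in $Q_j$ depends on an unbroken periodic chain. Cutting a minimal model along a sunflower and pumping the pieces is a method of Atserias et al. (2006; 2008). We then use the uniqueness of the correct labeling to show that the two sides of a break in the chain are labeled alike, so that the break can be repaired without changing any labels.

Given a finite set $H$ of *hubs* and a number $p\ge0$, a *slice* is a structure containing $H$ with two distinguished $p$-tuples, its *entry* and its *exit*. The $2p$ members of these tuples, called *ports*, are distinct and are not hubs. We use three operations, applied to disjoint copies of slices:

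- $P+P'$ is the structure obtained by identifying corresponding hubs;
- $PP'$ is obtained from $P+P'$ by identifying the exit of $P$ with the entry of $P'$; it is a slice with the entry of $P$ and the exit of $P'$;
- $P^\circ$ is the structure obtained by identifying the exit of $P$ with its entry.

For labeled slices, an operation is defined when the identified elements have the same labels. By $O$ we denote the slice that consists of hubs and ports and has no facts.

**Lemma 1.** *Let $k$ and $N\ge2$ be given. Let $A$ be a structure of treewidth at most $k$ with sufficiently many facts, and let $a$ be an element such that no other element of $A$ is isolated. After adding isolated elements, $A$ can be written as $P_0P_1\cdots P_N$, where $a\in H$, $|H|+p\le k+2$, every slice contains a fact, and every fact belongs to exactly one slice.*

*Proof.* Take a rooted tree decomposition with bags of size at most $k+1$. By duplicating bags, we may assume that each node has at most two children and that each fact is assigned to a leaf of its own, whose bag contains its arguments. Consider the set $F$ of facts assigned to leaves below a node. Let $\partial F$ consist of $a$ and the elements that occur both in a fact from $F$ and in a fact outside $F$. Those elements lie in the bag of the node, so $|\partial F|\le k+2$.

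Walk down from the root, always choosing a child with the largest number of facts. Each step keeps at least half of the facts. We thus obtain a strictly decreasing chain of nonempty sets of facts, whose length grows with the number of facts of $A$. By (F4), it contains sets $F_1\supsetneq\dots\supsetneq F_N$, all different from the set $F_0$ of all facts, such that $\partial F_i=H\cup Y_i$, where $H,Y_1,\dots,Y_N$ are pairwise disjoint and $|Y_i|=p$. Clearly $a\in H$.

Let $F_{N+1}=\emptyset$, let $Y_0$ and $Y_{N+1}$ be sets of $p$ new elements each, and enumerate every $Y_i$. The slice $P_i$ has the facts $F_i\setminus F_{i+1}$, the entry $Y_i$ and the exit $Y_{i+1}$. Its elements are the hubs, its ports, and the arguments of its facts.

It remains to check that the product makes the right identifications. Let $x\in A\setminus H$, and let $i$ and $i'$ be the least and greatest indices of slices in whose facts $x$ occurs. Then $x\in\partial F_l$ iff $i<l\le i'$, and there is at most one such $l$. So either $i=i'$ and $x$ belongs only to $P_i$, or $i'=i+1$ and $x$ is a port shared by $P_i$ and $P_{i+1}$ only. ∎

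An *ordered slice* lists first the hubs, in a fixed order, then the entry, then the remaining elements other than the exit, and then the exit. A product of ordered slices inherits an order of this form. The *type* of an ordered labeled slice is its $\equiv_r$-class, with hubs and ports treated as constants. The type determines whether the slice is correct and which labels its hubs and ports have.

The types of $P$ and $P'$ determine whether $PP'$ is defined. They also determine its type, because Duplicator can play separately in the two factors. So the types, with a zero added for undefined products, form a finite semigroup.

The *profile* of an unlabeled ordered slice is the set of the types of all its labelings. The profile of $PP'$ consists of the defined products of a type from the profile of $P$ and a type from the profile of $P'$. Hence profiles also form a finite semigroup. The profile of $P$ determines whether a hub $a$ belongs to $Q_j(P)$: it does iff the profile contains a correct type in which $a$ has label $j$.

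**Lemma 2.** *If $Q_j$ has no basis on the structures of treewidth at most $k$, then there are slices $U,C,V$ and a hub $a$ such that, for all $n\ge1$,*

$$a\in Q_j(UC^nV)\qquad\text{and}\qquad a\notin Q_j(UC^nOC^nV).\tag{3}$$

*Proof.* Adding or removing isolated elements other than $a$ does not affect whether $a\in Q_j(A)$, because such elements can be mapped to $a$. Call $(A,a)$ *minimal* if $a\in Q_j(A)$, no other element is isolated, and deleting any fact removes $a$ from $Q_j$. Every pair with $a\in Q_j(A)$ can be reduced to a minimal pair by deleting facts and isolated elements. If the minimal pairs of treewidth at most $k$ had boundedly many facts, then representatives of their isomorphism classes would form a basis. So they can have arbitrarily many facts.

For $|H|+p\le k+2$, the number of profiles is bounded. Choose $N$ so that (F3) applies to sequences of $N-1$ profiles. Apply Lemma 1 to a sufficiently large minimal pair $(A,a)$, order the slices, and apply (F3) to $P_1,\dots,P_{N-1}$. Up to isolated elements, we get

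$$A=UC_1C_2C_3V,$$

where $C_1,C_2,C_3$ have the same idempotent profile. Let $C=C_1$.

The slice $UC^nV$ has the same profile as $UC_1C_2C_3V$, which gives the first half of (3). The slice $UC^nOC^nV$ has the same profile as $UC_1OC_3V$. Up to isolated elements, the latter is $A$ with the facts of $C_2$ deleted. Minimality gives the second half. ∎

The next lemma adapts the crossing-tracks argument used to prove locality of order-invariant formulas (Grohe and Schwentick 2000).

**Lemma 3.** *There is a number $n\geq1$, depending only on $r$, with the following property. For any labeled slices $L,D,G,R$, if $LD^nGD^nR$ is defined and correct, then*

$$LD^{n+1}R+(GD^{n+1})^\circ$$

*is defined and correct.*

*Proof.* By (F2), choose an even $n\ge2$ such that the linear orders of lengths $n$ and $n+1$, with successor and endpoints, are $\equiv_r$-equivalent.

For $s\in\{n,n+1\}$, build a labeled structure $M_s$ from $L$, $G$, $R$ and $2s$ copies of $D$, indexed by the pairs $(i,\varepsilon)$ with $1\le i\le s$ and $\varepsilon\in\{0,1\}$. Identify corresponding hubs, and identify

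- the exit of copy $(i,\varepsilon)$ with the entry of copy $(i+1,1-\varepsilon)$, for $i<s$;
- the exit of $L$ with the entry of copy $(1,0)$, and the exit of $G$ with the entry of copy $(1,1)$;
- the exit of copy $(s,1)$ with the entry of $G$, and the exit of copy $(s,0)$ with the entry of $R$.

All these tuples carry the same labels as the entry of $D$, so the identifications are legitimate. Since $n$ is even,

$$M_n\cong LD^nGD^nR,\qquad M_{n+1}\cong LD^{n+1}R+(GD^{n+1})^\circ .$$

Each element of $M_s$ outside $L$, $G$ and $R$ has a unique name $(i,\varepsilon,x)$, where $x$ is an element of $D$ that is neither a hub nor in the exit, and is not in the entry if $i=1$. Order $M_s$ by listing first the elements of $L$, $G$ and $R$, in a way that does not depend on $s$, and then the triples lexicographically.

Facts, labels and order in $M_s$ depend on the indices $i$ only through their order, the successor relation, and the conditions $i=1$ and $i=s$. Duplicator therefore wins the $r$-round game on $M_n$ and $M_{n+1}$: she plays the game on the index sets, keeps $\varepsilon$ and $x$ unchanged, and copies moves in $L$, $G$ and $R$. Since $M_n$ is correct, so is $M_{n+1}$. ∎

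*Proof of part (i).* Suppose that there is no basis, and take $U,C,V,a$ from Lemma 2. For a large $l$, consider $UC^lOC^lV$ with its correct labeling. By (3), the hub $a$ does not have label $j$. The labels of the hubs remain the same in all the structures constructed below.

Each of the two runs $C^l$ is a product of labeled copies of $C$. By (F3), the first run contains a block $D_0$ of idempotent type, and the second contains a block $E_0$ of idempotent type. Let them be labelings of $C^d$ and $C^{d'}$, respectively. Then $D=D_0^{d'}$ and $E=E_0^{d}$ are two labelings of the same slice $C^{dd'}$.

Write our labeled structure as $LD_0GE_0R$. Here $L$ is a labeling of $UC^\alpha$ and $R$ is a labeling of $C^\beta V$, for some $\alpha,\beta\ge0$. By idempotence,

$$LD^{u}GE^{v}R\ \text{ is correct for all }u,v\ge1.\tag{4}$$

Take $n$ from Lemma 3, and let $W=LD^{n+1}GE^{n+1}R$. By (4), both

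$$L\,D^n\,D\,D^n\,(GE^{n+1}R)\qquad\text{and}\qquad(LD^{n+1}G)\,E^n\,E\,E^n\,R$$

are correct. Applying Lemma 3 to them, we find that

$$W+(D^{n+2})^\circ\qquad\text{and}\qquad W+(E^{n+2})^\circ$$

are correct. These are labelings of the same structure, and a structure has only one correct labeling. Hence $D=E$.

Now (4) shows that $LD^nGD^nR$ is correct. By Lemma 3, so is $LD^{n+1}R+(GD^{n+1})^\circ$. Its underlying structure contains $UC^{n'}V$ for some $n'\ge1$. By (3) and preservation under homomorphisms, $a$ must have label $j$ in it. This is a contradiction. ∎

### A.2 Main Lemma, Part (ii)

Fix a nonempty structure $A$ and a linear order on it. A *structure over $A$* is a structure with a homomorphism to $A$. We call the image of an element its *color*, and treat colors as additional unary predicates in games. The structure $A$ is colored by the identity map.

For $H\subseteq A$, an *$H$-structure* is a structure over $A$ with exactly one element of each color from $H$. These elements are called *hubs* and are treated as constants. The *sum* of a sequence of $H$-structures is their disjoint union with corresponding hubs identified. If the summands are ordered, we order the sum by listing first the hubs, as in $A$, and then the other elements, summand by summand.

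Define $H$-structures $K(H,r)$ recursively:

- $K(H,0)$ is the substructure of $A$ induced by $H$;
- $K(H,r+1)$ is the sum of the structures $K(H\cup\{c\},r)$ for $c\in A$, each viewed as an $H$-structure.

By induction, $K(H,r)$ has a tree decomposition with bags of size at most $|H|+r$, one of which contains all hubs.

The next lemma is an ordered, colored form of the kind of statement that underlies Rossman's theorem (Rossman 2008; see also 2017; 2025). We prove the form we need directly, composing games over products and sums in the manner of Feferman and Vaught (1959).

**Lemma 4.** *For every $r$ and every $H\subseteq A$, there are ordered $H$-structures $X\equiv_rY$ with color-preserving homomorphisms $A\to X$ and $Y\to K(H,r)$. The homomorphisms are not required to preserve the order.*

*Proof.* We use induction on $r$. For $r=0$, take $X=A$ and $Y=K(H,0)$.

To pass from $r$ to $r+1$, take for each $c\in A$ structures $X_c\equiv_rY_c$ given by the induction hypothesis for $H\cup\{c\}$. Let $P$ consist of the tuples $(x_c)_{c\in A}$, with $x_c\in X_c$, whose coordinates all have the same color. That color is the color of the tuple. A fact holds in $P$ iff it holds in every coordinate, and $P$ is ordered lexicographically. Define $P_c$ in the same way, with $Y_c$ in place of $X_c$ in coordinate $c$ only. All these are $H$-structures.

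In the game on $P$ and $P_c$, let Duplicator use her strategy for $X_c$ and $Y_c$ in coordinate $c$ and copy the other coordinates. Her answers are legal, because that strategy preserves colors. Facts, equality and lexicographic order are determined by the atomic formulas that hold in the coordinates. So she wins $r$ rounds, and

$$P\equiv_rP_c\quad\text{for every }c\in A.\tag{5}$$

Now let $x\in P$ have color $c$. Its coordinate $x_c$ is the only element of color $c$ in $X_c$, so it is a constant of the game on $X_c$ and $Y_c$. Let $x'\in P_c$ be obtained from $x$ by replacing this coordinate with the corresponding constant of $Y_c$. The same strategy shows that

$$(P,x)\equiv_r(P_c,x').\tag{6}$$

Let $n=2^r+1$. List the structures $P_c$, $c\in A$, repeat this list $2n$ times, and let $Y$ be the sum of the resulting sequence. Let $X$ be the sum of the same sequence with one copy of $P$ inserted after the $n$th repetition.

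The homomorphisms $A\to X_c$ together give a homomorphism $A\to P$, and hence $A\to X$. The maps $P_c\to Y_c\to K(H\cup\{c\},r)$ agree on the hubs, and they give $Y\to K(H,r+1)$. All these maps preserve colors.

It remains to show that $X\equiv_{r+1}Y$. If Spoiler's first move is in a summand other than the inserted one, Duplicator chooses the same element of the corresponding summand. A hub counts here as an element of the first summand. If Spoiler chooses an element $x$ of color $c$ in the inserted summand, she chooses $x'$ in the copy of $P_c$ from the $(n+1)$st repetition in $Y$.

In each case, the numbers of summands to the left of the two chosen summands are equal or are both at least $2^r$, and the same holds to the right. By (F2), Duplicator can win $r$ more rounds on the two orders of summands. She uses that strategy to match summands, and she answers hubs by hubs. Inside the first matched pair she uses the identity or (6), and inside the other matched pairs she uses (5). Every fact lies within one summand, so this strategy is winning. ∎

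Suppose that for each $c\in A$ we have a structure $T_c$ over $A$ with a distinguished element of color $c$, its *root*. For a structure $Z$ over $A$, let $Z^*$ be obtained by attaching to each element $z$ a new copy of $T_c$, where $c$ is the color of $z$ and the root is identified with $z$. Then $Z^*$ is a structure over $A$, and each of its elements belongs to exactly one attached copy.

**Lemma 5.** *Let $\mathcal B$ be a finite set of pairs $(B,b)$ of treewidth at most $r$. The structures $T_c$ can be chosen so that they have treewidth at most $r$ and the following holds. For every structure $Z$ over $A$, every element $u$ of an attached copy of $T_c$ in $Z^*$, and every $(B,b)\in\mathcal B$,*

$$(B,b)\to(Z^*,u)\quad\text{implies}\quad(B,b)\to(T_c,u).$$

*Proof.* Let $\ell\ge1$ bound the sizes of the structures in $\mathcal B$. At stage $0$, create the root. At each stage $i=1,\dots,\ell$, consider every element $x$ created at stage $i-1$, every $(B,b)\in\mathcal B$, and every homomorphism $g\colon B\to A$ that sends $b$ to the color of $x$. For each of them, add a new copy of $B$, colored by $g$, and identify its element $b$ with $x$. Finally, for every connected component of a structure in $\mathcal B$ and every homomorphism from it to $A$, add a disjoint copy of that component, colored by that homomorphism. The result $T_c$ has treewidth at most $r$.

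Let $h$ be a homomorphism from $(B,b)$ to $(Z^*,u)$. Composing $h$ with the coloring gives a homomorphism from $B$ to $A$. If $u$ was created at a stage before $\ell$, then a copy of $(B,b)$ was attached to $u$, and we are done.

Otherwise, $u$ is at distance at least $\ell$ from the root or is not connected to it. The component of $b$ in $B$ has at most $\ell$ elements, so $h$ maps it into the copy of $T_c$ without the root. Every other component of $B$ maps to $A$ and therefore has a copy in $T_c$. Together these maps give $(B,b)\to(T_c,u)$. ∎

*Proof of part (ii).* Let $r$ be as in the definition of checkability. By part (i), each $Q_j$ has a basis $\mathcal B_j$ on the structures of treewidth at most $r$. We show that it is a basis on all structures.

Take any nonempty $A$. Let $X$, $Y$ and $K=K(\emptyset,r)$ be as in Lemma 4, and take the structures $T_c$ from Lemma 5 for $\mathcal B_1\cup\dots\cup\mathcal B_m$. Give each $T_c$ its correct labeling and an arbitrary order. Label $X^*$ and $Y^*$ by copying these labelings. Order their elements first by the order of their roots and then by the order of $T_c$.

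These ordered labeled structures are $\equiv_r$-equivalent. Duplicator uses $X\equiv_rY$ to choose a root, necessarily of the same color, and keeps the position within $T_c$ unchanged.

We claim that $Y^*$ is correct. Let $u$ belong to an attached copy of $T_c$. If $u$ has label $j$, then $u\in Q_j(T_c)$, and so $u\in Q_j(Y^*)$. Conversely, let $u\in Q_j(Y^*)$. The homomorphism $Y\to K$ extends to a homomorphism $Y^*\to K^*$ that maps attached copies identically onto attached copies. The image $u'$ of $u$ belongs to $Q_j(K^*)$. Since $K^*$ has treewidth at most $r$, some pair from $\mathcal B_j$ maps to $(K^*,u')$. By Lemma 5, it maps to $(T_c,u)$. Hence $u\in Q_j(T_c)$, that is, $u$ has label $j$.

It follows that $X^*$ is correct. Let $a\in Q_j(A)$. The homomorphism $A\to X$ sends $a$ to the root of a copy of $T_a$ in $X^*$, so this root has label $j$. This means that the root of $T_a$ belongs to $Q_j(T_a)$. Since $T_a$ has treewidth at most $r$, some $(B,b)\in\mathcal B_j$ maps to $T_a$ with $b$ going to the root. Composing with the coloring gives $(B,b)\to(A,a)$. ∎

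### A.3 Theorem 1

Let $\Omega$ be a generic io-program with the output symbols $q_1/1,\dots,q_m/1$. It determines a query $Q^\Omega$ on structures over its input symbols. Given $A$, choose an injection $h$ of its elements into the symbolic constants, and let $\mathbf i$ be the image of its facts. Put $a\in Q^\Omega_j(A)$ iff $q_j(h(a))\in\Omega[\mathbf i]$. By genericity, this does not depend on $h$. If $\Omega$ is preserved under homomorphisms, then so is each $Q^\Omega_j$.

The following is a Ramsey argument of the kind used in collapse results for constraint databases (Benedikt et al. 1998).

**Lemma 6.** *If a sentence $S$ specifies $\Omega$ on finite symbolic inputs, then $Q^\Omega$ is checkable.*

*Proof.* Let $r\ge1$ bound the quantifier rank of $S$. Only finitely many constants occur in $S$, so there is an infinite interval of symbolic constants that contains none of them. By (F1) and Ramsey's theorem, it has an infinite subset $J$ such that the ordered intervals $[d,d')$, for $d<d'$ in $J$, with their left endpoints marked, are all $\equiv_r$-equivalent.

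Let $A\equiv_rB$ be nonempty ordered labeled structures with at most $n$ elements. Choose $d_1<\dots<d_{n+1}$ in $J$. Rename the $i$th element of $A$ to $d_i$, and let $\mathcal I_A$ be the set of public atoms that records the facts and labels of $A$. Then $\mathcal I_A^\uparrow\models S$ iff $A$ is correct. Divide $[d_1,d_{n+1})$ into *blocks*, one for each element of $A$: the intervals $[d_i,d_{i+1})$ for $i<|A|$, and $[d_{|A|},d_{n+1})$. Do the same for $B$.

In the $r$-round game on $\mathcal I_A^\uparrow$ and $\mathcal I_B^\uparrow$, Duplicator copies all moves outside $[d_1,d_{n+1})$. For a move inside it, she uses $A\equiv_rB$ to select a block, and the equivalence of the blocks to select an element.

This strategy preserves comparisons. It also preserves public atoms, since their arguments are left endpoints of blocks. All numerals and all constants of $S$ lie outside the interval, so integer terms and constants have the same values on both sides, and these values lie outside the interval. Hence the two interpretations agree on $S$, and $A$ is correct iff $B$ is. ∎

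*Proof of Theorem 1.* Assume (a). By Lemma 6 and part (ii) of the Main Lemma, each $Q^\Omega_j$ has a basis on all structures. For each pair $(B,b)$ in it, regard the elements of $B$ as variables, and form the rule with the head $q_j(b)$ whose body is the conjunction of the facts of $B$. Since $\Omega$ is functional, $b$ occurs in the body. These rules form a flat io-program as required in (c).

Condition (c) implies (b), since a flat io-program is tight and has no private symbols.

Assume (b), and consider the completion of the tight program. In the absence of private recursion, its predicate variables can be listed so that their completed definitions have the form $\forall\mathbf V\,(P_i(\mathbf V)\leftrightarrow G_i)$, where $G_i$ contains no predicate variables other than $P_1,\dots,P_{i-1}$. Substituting these definitions eliminates the predicate variables and gives an equivalent first-order sentence. By the theorem on completion quoted in Section 2, that sentence establishes (a). ∎

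### A.4 Theorem 2

*Proof.* By Lemma 6, the query $Q=Q^{\Omega'}$ is checkable. Let $q_j/1$ be an output symbol of $\Omega$. Since $\Omega$ is positive, $Q_j$ is preserved under homomorphisms. Let $k$ bound the number of variables in a rule of $\Omega$. By part (i) of the Main Lemma, $Q_j$ has a basis on the structures of treewidth at most $k$.

To see that it is a basis on all structures, we use the standard unfolding of derivations (Ajtai and Gurevich 1994). Let $a\in Q_j(A)$, and take a derivation tree for $q_j(a)$ whose nodes are instances of rules of $\Omega$. Give each node its own copies of the at most $k$ elements occurring in it. For each child, identify its copies of the arguments of its head with the parent's copies of those elements. The input atoms in the bodies then form a structure $B$ of treewidth at most $k$ that maps to $A$. The same tree derives $q_j(b)$ in $B$, where $b$ is the root's copy of $a$. So some pair of the basis maps to $(B,b)$, and hence to $(A,a)$.

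As in the proof of Theorem 1, we obtain a flat io-program equivalent to $\Omega$ on finite symbolic inputs. For a positive io-program, every derivation uses a finite part of the input, and derivations are unaffected by injective renaming of precomputed terms. So the two programs are equivalent on all inputs.

For the last assertion, take $\Omega'=\Omega$ in one direction. In the other, the completion of a flat io-program is a first-order sentence that specifies it on all inputs. ∎

### A.5 Theorem 3 and Proposition 1

*Proof of Theorem 3.* The io-model of $\Omega_1$ for an input is its least model, which satisfies (2). So it suffices to show that, for finite $e$, at most one relation $t$ satisfies (2).

Let $V$ be the set of terms with an outgoing edge, and let $R$ be the set of terms that lie on a cycle or are reachable from one. Suppose that $t$ satisfies (2). Then $t(x,y)$ implies $x\in V$. Furthermore, $t$ contains the transitive closure of $e$, so that $t(z,z)$ holds for every $z$ on a cycle. By (2), $t(x,y)$ then holds for every $x\in V$ and every successor $y$ of such a $z$, and this property of $y$ propagates along edges. Consequently,

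$$\text{for }y\in R,\qquad t(x,y)\ \text{ iff }\ x\in V.$$

The complement of $R$ is closed under predecessors and contains no cycle. Since $e$ is finite, it is well-founded on this complement. For a given $y$, the right-hand side of (2) refers only to atoms of $t$ whose second argument is a predecessor of $y$. By well-founded induction, $t(x,y)$ is uniquely determined for $y\notin R$ as well. This proves the first assertion.

If the input is a directed cycle of length $n$ through $c$, then $t(c,c)$ is derived. It is not derived from any proper subset of that input, because on acyclic inputs the least model is the transitive closure. In a flat io-program, every output atom follows from boundedly many input atoms. So $\Omega_1$ is not equivalent to a flat io-program.

Finally, make $t/2$ private, add the rule $q(Y)\leftarrow t(Y,Y)$, and let $q/1$ be the output symbol. The same cycles show that this program is not equivalent to a flat one. By Theorem 1, no sentence specifies it on finite symbolic inputs. If a formula $F(X,Y)$ without output symbols defined $t$ on those inputs, then $\forall Y\,(q(Y)\leftrightarrow F(Y,Y))$ would be such a sentence. ∎

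*Proof of Proposition 1.* Fix a computable coding, by natural numbers, of the finite sets of public atoms whose arguments are numerals. The io-model of a positive io-program for a finite input of this kind is such a set, and it is computable from the input.

The condition "$N$ codes an io-model" is therefore decidable. So is, for each public symbol $p$, the condition "$p(\mathbf K)$ belongs to the set coded by $N$". Decidable relations are definable in integer arithmetic. Let $M(N)$ and $M_p(N,\mathbf K)$ define these conditions, where $N$ and $\mathbf K$ are integer variables. The required sentence is

$$
\exists N\,\Big(M(N)\land\bigwedge_{p\ \text{public}}\forall\mathbf X\,\big(p(\mathbf X)\leftrightarrow\exists\mathbf K\,(\mathbf X=\mathbf K\land M_p(N,\mathbf K))\big)\Big).
$$

∎
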